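# Reward-Free Exploration at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann et al. (2021) showed that reward-free exploration in a tabular MDP can be done with about $(SAH^4/\varepsilon^2)(S+\log(1/\delta))$ episodes. Later work found the right power of $H$, but the known upper and lower bounds still differ by logarithmic factors. We determine the minimax sample complexity up to a universal constant. For $\varepsilon\le 1/5$, and under mild conditions on the other parameters, it is
$$\frac{SAH^3}{\varepsilon^2}\Big(S+\log\frac{AH}{\delta}\Big)\ \text{ in general,}\qquad \frac{SAH^2}{\varepsilon^2}\Big(S+\log\frac{A}{\delta}\Big)\ \text{ for stationary transitions.}$$
A polynomial-time algorithm, RF-Freeze, achieves these bounds for all $\varepsilon\le H/\log(eH)$ and all $\varepsilon\le H/\log^2(eH)$, respectively. Its analysis replaces the usual harmonic sum of bonuses with a self-bounding recursion. The matching lower bound shows that the terms $\log(AH)$ and $\log A$, which come from a union bound, cannot be avoided.

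## 1 Introduction

We study an episodic Markov Decision Process (MDP) with $S\ge2$ states, $A\ge 2$ actions, horizon $H$, discount $\gamma\in(0,1]$, a fixed initial state $s_1$ and unknown transitions $p=(p_h(\cdot|s,a))_{h,s,a}$. For a reward function $r=(r_h(s,a))_{h,s,a}$ with values in $[0,1]$, a policy $\pi$ has value
$$V_p^\pi(r)=\mathbb E_p^\pi\Big[\sum_{h=1}^H\gamma^{h-1}r_h(s_h,a_h)\Big]\in[0,\sigma],\qquad \sigma=\sum_{h=1}^H\gamma^{h-1}\le H.$$
In *reward-free exploration* (RFE), introduced by Jin et al. (2020), an agent first collects episodes without seeing any reward. With probability $1-\delta$, it must then be able to produce an $\varepsilon$-optimal policy for every $r$. The number of episodes collected is its *sample complexity*.

Building on Fiechter (1994), Kaufmann et al. (2021) proposed RF-UCRL, which is greedy with respect to an upper bound on the estimation error. Their main theorem gives a sample complexity of order
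$$\frac{SA\sigma^4}{\varepsilon^2}\Big[\log\frac{SAH}{\delta}+S\log\Big(\frac{SA\sigma^4}{\varepsilon^2}\log\frac{SAH}{\delta}\Big)\Big].\tag{1}$$
For $\gamma=1$, the best bound we know of is that of RF-Express (Ménard et al., 2021). For $\varepsilon\le1$ it is of order
$$\frac{SAH^3}{\varepsilon^2}\Big(S+\log\frac{AH}{\delta}\Big)\,\log^2\Big(\frac{SAH^3}{\varepsilon}\Big(S+\log\frac{AH}\delta\Big)\Big).\tag{2}$$
For stationary transitions, Zhang, Du and Ji (2020) obtain $(SAH^2/\varepsilon^2)(S+\log(1/\delta))\,\mathrm{polylog}(SAH/\varepsilon)$ in our normalization. The known lower bounds are $\Omega(S^2AH^2/\varepsilon^2)$ in the stationary case (Jin et al., 2020), and $\Omega(S^2AH^3/\varepsilon^2)$ (Ridel and Cohen, 2026) and $\Omega(SAH^3\log(1/\delta)/\varepsilon^2)$ (Domingues et al., 2021) in general.

We close the remaining gap from both sides. Theorem 4 removes the factor $\log^2(\cdot)$ from (2). It also covers discounting, where it improves (1), and stationary transitions. Theorem 7 gives a matching lower bound. It is stronger than the earlier ones when $\log(AH)$ is large compared with $S+\log(1/\delta)$.

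**Related settings.** Fewer episodes suffice when only a fixed finite set of rewards matters (Zhang, Ma and Singla, 2020; Li et al., 2024; Ridel and Cohen, 2026; Chen and Zhang, 2026). The best results there are tight up to logarithmic factors. Rates that are tight up to constants were recently obtained for regret minimization and, in some regimes, best policy identification (Zamir et al., 2026), and for learning with a generative model (Zurek and Chen, 2026). These concern a single reward function.

**Outline.** Section 2 defines the problem and Section 3 describes RF-Freeze. Section 4 contains its analysis. Section 5 states the lower bound and compares RFE with best policy identification.

## 2 The PAC Reward-Free Problem

**Reward-free exploration.** In episode $t$, the agent selects a policy $\pi^t$ from past data and observes a trajectory $z^t=(s^t_1,a^t_1,\dots,s^t_H,a^t_H,s^t_{H+1})$. At a stopping time $\tau$, it outputs a map $r\mapsto\hat\pi_r$. Policies may be randomized and history-dependent.

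**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC for RFE over a class of MDPs if, in every MDP of the class,
$$\mathbb P\Big(\forall r:\ \max_\pi V_p^\pi(r)-V_p^{\hat\pi_r}(r)\le\varepsilon\Big)\ge1-\delta .$$

Our lower bound allows any map $r\mapsto\hat\pi_r$. Our algorithm plans in the empirical MDP built from its last phase, as in Jin et al. (2020). The episodes of all phases count towards $\tau$.

**General and stationary transitions.** We treat both classes together. A *cell* $x\in\mathcal X$ indexes one unknown distribution $p(\cdot|x)$, and $x_h$ is the cell visited at step $h$. Each cell has a weight $\omega(x)$. We write $X$ for the number of cells and $D=\sum_x\omega(x)$.

| Transitions | $x_h$ | $\omega(x_h)$ | $X$ | $D$ |
|---|---|---|---|---|
| general | $(h,s_h,a_h)$ | $\gamma^{h-1}$ | $SAH$ | $SA\sigma$ |
| stationary | $(s_h,a_h)$ | $1$ | $SA$ | $SA$ |

Throughout, $\delta\in(0,1)$, $\varepsilon\in(0,\sigma]$ and $\eta=\varepsilon/\sigma$.

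## 3 RF-Freeze

**Notation.** For a kernel $q$, let $\mathrm{KL}_x(q)=\mathrm{KL}(q(\cdot|x),p(\cdot|x))$. For functions $\kappa,b:\mathcal X\to[0,1]$ and a trajectory $z$, define
$$w_h=\prod_{i<h}\gamma\big(1-\kappa(x_i)\big),\qquad F(z;\kappa,b)=\sum_{h=1}^Hw_h\,b(x_h),\qquad U_q^\pi(\kappa,b)=\mathbb E_q^\pi[F(z;\kappa,b)].$$
So $U_q^\pi(\kappa,b)$ is the value of a *bonus* $b$ when each visit to $x$ ends the episode with probability $\kappa(x)$. We call $\kappa$ the *truncation*. Since $w_i\kappa(x_i)\le w_i-w_{i+1}$,
$$b\le\kappa\quad\Longrightarrow\quad\sum_{i=h}^Hw_i\,b(x_i)\le w_h\ \text{ for all }h.\tag{3}$$
In particular, $F(z;\kappa,b)\in[0,1]$ when $b\le\kappa$.

**Error upper bounds.** The next lemma controls the errors made during exploration and in the final planning step.

**Lemma 2.** Let $b\le\kappa$ and $0\le\theta\le1/40$. Let $q$ be a kernel with $\mathrm{KL}_x(q)\le\theta b(x)$ whenever $b(x)<1$. Then, for every policy $\pi$:

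(i) $\frac35U_q^\pi(\kappa,b)\le U_p^\pi(\kappa,b)\le\frac32U_q^\pi(\kappa,b)$.

(ii) For every $r$, $|V_q^\pi(r)-V_p^\pi(r)|\le\sigma E^\pi$, where
$$E^\pi=\tfrac53U_p^\pi(\kappa,\kappa)+\sqrt{\tfrac{40}3\,\theta\,U_p^\pi(\kappa,b)}.$$

(iii) If $\gamma=1$, the laws of $(s_1,a_1,\dots,s_H,a_H)$ under $(p,\pi)$ and $(q,\pi)$ are within total variation distance $E^\pi$.

*Proof.* After each step $h<H$, continue with probability $\gamma(1-\kappa(x_h))$, using independent randomness, and stop otherwise. Let $\zeta\le H$ be the last step played, so that $\mathbb P(\zeta\ge h\mid z)=w_h$. Let $P$ and $Q$ be the laws of $(s_1,a_1,\dots,s_\zeta,a_\zeta)$ under $p$ and $q$. No transition is made out of a cell with $b(x)=1$, since $\kappa(x)=1$ there. With the convention $0\cdot\infty=0$, the chain rule gives
$$K:=\mathrm{KL}(Q,P)=\mathbb E_q^\pi\sum_{h<H}w_{h+1}\mathrm{KL}_{x_h}(q)\le\theta\,U_q^\pi(\kappa,b).\tag{4}$$

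Let $c_h=c_h(s_h,a_h)\ge0$ satisfy $\sum_{i\ge h}w_ic_i\le Bw_h$ for all $h$ and all trajectories. Put $f=\sum_{h\le\zeta}c_h$. From $f^2\le2\sum_{h\le i\le\zeta}c_hc_i$ we get, under either law,
$$\mathbb E f^2\le2\,\mathbb E\sum_hc_h\sum_{i\ge h}w_ic_i\le2B\,\mathbb Ef.$$
Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. The Cauchy–Schwarz inequality and the bound $\sum(\sqrt P-\sqrt Q)^2\le K$ yield
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2K(\mathbb E_Pf^2+\mathbb E_Qf^2)\le4BK(\mathbb E_Pf+\mathbb E_Qf).\tag{5}$$

For (i), take $c_h=b(x_h)$, for which $B=1$ by (3). Set $u=U_p^\pi(\kappa,b)$ and $v=U_q^\pi(\kappa,b)$. Then (4) and (5) give $10(u-v)^2\le v(u+v)$. This rearranges to $(5u-3v)(2u-3v)\le0$, which is (i).

For (ii), take $c_h=r_h$ and $B=\sigma$. By (5), (4) and (i),
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sigma\sqrt{8K}\le\sigma\sqrt{\tfrac{40}{3}\theta\, U_p^\pi(\kappa,b)}.$$
The identity $\gamma^{h-1}-w_h=\sum_{i<h}\gamma^{h-i}w_i\kappa(x_i)$ shows that
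$$0\le V_p^\pi(r)-\mathbb E_Pf\le\sigma U_p^\pi(\kappa,\kappa),\qquad 0\le V_q^\pi(r)-\mathbb E_Qf\le\sigma U_q^\pi(\kappa,\kappa).$$
The hypothesis of the lemma remains true with $b$ replaced by $\kappa$. Hence $U_q^\pi(\kappa,\kappa)\le\frac53U_p^\pi(\kappa,\kappa)$ by (i), and (ii) follows.

For (iii), intersecting an event with $\{\zeta=H\}$ lowers its probability by at most $\mathbb E[1-w_H]\le\frac53U_p^\pi(\kappa,\kappa)$, under either kernel. By Pinsker's inequality, the two probabilities of the intersection differ by at most $\sqrt{K/2}\le\sqrt{8K}$. ∎

**Sampling rule and stopping rule.** The algorithm uses the parameters
$$\beta=S+\log\frac{2X}\delta,\qquad \ell=5\log\frac{50SAH}{\eta\delta},\qquad\alpha=80(S+\ell),\qquad\Lambda=\log\frac{e\sigma}\eta .$$
Let $T$ be the smallest power of two with $T\ge1200\,\alpha D\Lambda/\eta$, and let
$$R=5+\Big\lfloor\frac{2.5\cdot10^5\,\beta D}{\eta^2T}\Big\rfloor .$$

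Let $N^t(x)$ be the number of visits to $x$ in episode $t$. Let $n^t(x)$ and $\hat p^t$ be the visit counts and the empirical kernel after $t$ episodes. Unvisited cells get the uniform distribution. Starting from $m^0=0$, define capped counts, bonuses and truncations by
$$b^t(x)=\frac{\alpha}{m^t(x)\vee\alpha},\qquad m^{t+1}(x)=m^t(x)+\min\Big(N^{t+1}(x),\frac1{b^t(x)}\Big),\qquad\kappa^t=b^{t\wedge T}.$$
We have $m^t\le n^t$, and the cap matters only for stationary transitions. The bonus $b^t$ is non-increasing in $t$, so $b^t\le\kappa^t$.

With $W^t_{H+1}=0$, and with $x$ the cell of $(s,a)$ at step $h$, set
$$W_h^t(s,a)=b^t(x)+\gamma\big(1-\kappa^t(x)\big)\sum_{s'}\hat p^t(s'|x)\max_{a'}W^t_{h+1}(s',a').$$

- **Sampling rule.** For $0\le t<2T$, the policy $\pi^{t+1}$ is greedy with respect to $W^t$, so it maximizes $U^\pi_{\hat p^t}(\kappa^t,b^t)$. Afterwards, each of $\pi^1,\dots,\pi^{2T}$ is replayed for $R$ fresh episodes.
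- **Stopping rule.** Stop at $\tau=2T(1+R)$.
- **Recommendation rule.** Let $\tilde n$ and $\tilde p$ be the counts and the empirical kernel of the replayed episodes. Return a policy $\hat\pi_r$ that is optimal in the MDP $(\tilde p,r)$.

Every episode is played to its end. The truncation enters only the computation of $W^t$.

Several ingredients are borrowed. Bonuses of order $1/n$, and their interpretation through the KL divergence between trajectory laws, are due to Ménard et al. (2021). Random truncation at a count-dependent rate was used for planning by Zhang, Du and Ji (2020). Jin et al. (2020) re-run stored policies, and Chen and Zhang (2026) replay the policies of an adaptive learner to reproduce its visit counts.

The new step is to *freeze* the truncation at time $T$ while the bonus keeps decreasing. We show that this makes the next $T$ episodes reduce the largest expected bonus to order $\alpha D/T$, with no logarithmic loss. The replay then replaces $\alpha$ by $\beta$, which does not depend on $\varepsilon$.

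## 4 Theoretical Guarantees for RF-Freeze

### 4.1 Correctness and Sample Complexity

We measure progress by
$$G^t=\max_\pi U_p^\pi(\kappa^t,b^t)\in[0,1].$$
From now on $\theta=10\beta/(R\alpha)$. Since $R\ge5$ and $\alpha\ge80\beta$, we have $\theta\le1/40$.

**Lemma 3 (correctness).** Assume that

- (C1) $\mathrm{KL}_x(\tilde p)\le\theta\,b^{2T}(x)$ whenever $b^{2T}(x)<1$;
- (C2) $G^T\le\eta/10$;
- (C3) $G^{2T}\le200\,\alpha D/T$.

Then $|V_{\tilde p}^\pi(r)-V_p^\pi(r)|\le\varepsilon/2$ for all $\pi$ and $r$, and $\hat\pi_r$ is $\varepsilon$-optimal for all $r$.

*Proof.* By (C3) and the choice of $R$, we have $\theta G^{2T}\le2000\beta D/(RT)\le\eta^2/120$. Apply Lemma 2 with $q=\tilde p$, $\kappa=b^T$ and $b=b^{2T}$. It gives
$$E^\pi\le\tfrac53G^T+\sqrt{\tfrac{40}3\theta G^{2T}}\le\frac\eta6+\frac\eta3=\frac\eta2,$$
which proves the first claim. For every $\pi$ it follows that
$$V_p^\pi(r)\le V_{\tilde p}^\pi(r)+\varepsilon/2\le V_{\tilde p}^{\hat\pi_r}(r)+\varepsilon/2\le V_p^{\hat\pi_r}(r)+\varepsilon.\qquad∎$$

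**Theorem 4.** For all $\gamma\in(0,1]$, $\varepsilon\in(0,\sigma]$ and $\delta\in(0,1)$, RF-Freeze is $(\varepsilon,\delta)$-PAC for RFE. Its number of episodes is deterministic and satisfies
$$\tau\le5\cdot10^5\,\frac{D\sigma^2}{\varepsilon^2}\Big(S+\log\frac{2X}\delta\Big)+3\cdot10^6\,\frac{D\sigma}{\varepsilon}(S+\ell)\Lambda.\tag{6}$$
Consequently, for a universal constant $C$,
$$\tau\le C\,\frac{SA\sigma^3}{\varepsilon^2}\Big(S+\log\frac{AH}\delta\Big)\Big(1+\frac{\varepsilon\log\sigma}\sigma\Big)\quad\text{for general transitions,}\tag{7}$$
$$\tau\le C\,\frac{SA\sigma^2}{\varepsilon^2}\Big(S+\log\frac{A}\delta\Big)\Big(1+\frac{\varepsilon\log^2(eH)}\sigma\Big)\quad\text{for stationary transitions.}\tag{8}$$

The last factor in (7) is at most 2 when $\varepsilon\le\sigma/\log(e\sigma)$, a range that contains $(0,1]$. In that range, (7) saves at least a factor of order $\sigma$ over (1), and it saves the whole squared logarithm over (2). For $\gamma=1$, the last factor in (8) is at most 2 when $\varepsilon\le H/\log^2(eH)$.

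For $\gamma=1$, the proof gives more than the PAC property. By Lemma 2(iii), with probability $1-\delta$ the model $\tilde p$ predicts the trajectory law of every policy within total variation $\varepsilon/(2H)$. The guarantee therefore extends to every return in $[0,H]$ that is a function of $(s_1,a_1,\dots,s_H,a_H)$.

### 4.2 Proof of Theorem 4

We verify (C1)–(C3) on an event of probability at least $1-\delta$. Lemmas 5 and 6 are proved in Appendix B.

For $1\le t\le2T$, $0\le t_0<t_1\le2T$ and $k\in\{1,\dots,H\}$, define
$$F^t=F(z^t;\kappa^{t-1},b^{t-1}),\qquad\mu^t=U_p^{\pi^t}(\kappa^{t-1},b^{t-1}),$$
$$Z_{t_0,t_1}=\sum_{t=t_0+1}^{t_1}F(z^t;\kappa^{t-1},b^{t_0}),\qquad\nu_k(x)=\sum_{t=1}^{2T}\mathbb E_p^{\pi^t}[N(x)\wedge k].$$
Here $N(x)$ is the number of visits to $x$ in one episode. Note that $Z_{t_0,t_1}$ evaluates a block of episodes with the bonus in force at its start. We use the blocks
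$$\mathcal B=\{(0,T)\}\cup\{(T+2^j,T+2^{j+1}):0\le j<\log_2T\}.$$

Let $\mathcal F$ be the event on which the following five statements hold.

- (E1) $\mathrm{KL}_x(\hat p^t)\le\alpha/(40\,n^t(x))$ for all $t\le2T$ and all $x$ with $n^t(x)\ge1$.
- (E2) $\sum_{t=t_0+1}^{t_1}F^t\ge\frac12\sum_{t=t_0+1}^{t_1}\mu^t-\ell$ for all $(t_0,t_1)\in\mathcal B$.
- (E3) $Z_{t_0,t_1}\le2(t_1-t_0)G^{t_0}+\ell$ for all $(t_0,t_1)\in\mathcal B$ with $t_0\ge T$.
- (E4) $\sum_{t\le2T}(N^t(x)\wedge k)\le2\nu_k(x)+k\ell$ and $\tilde n(x)\ge\frac R2\nu_k(x)-k\ell$ for all $x$ and $k$.
- (E5) $\mathrm{KL}_x(\tilde p)\le10\beta/(R\,m^{2T}(x))$ for all $x$ with $\tilde n(x)\ge R\,m^{2T}(x)/5>0$.

Lemma 10 in Appendix A shows that $\mathbb P(\mathcal F)\ge1-\delta$. We work on $\mathcal F$ for the rest of the proof.

**The replay.** The replay multiplies every large count by a factor of order $R$.

**Lemma 5.** On $\mathcal F$, if $m^{2T}(x)>\alpha$ then $\tilde n(x)\ge R\,m^{2T}(x)/5$.

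If $b^{2T}(x)<1$, then $m^{2T}(x)>\alpha$ and $b^{2T}(x)=\alpha/m^{2T}(x)$. So Lemma 5 and (E5) give (C1).

**Progress over a block.** We first check that $G^t$ is non-increasing. From time $T$ on, this holds because the truncation is fixed and the bonus decreases. Up to time $T$ we have $\kappa^t=b^t$, and $F(z;b,b)=\phi_1$, where
$$\phi_{H+1}=0,\qquad\phi_h=b(x_h)+\gamma(1-b(x_h))\phi_{h+1}.$$
The right-hand side is non-decreasing in $b(x_h)\in[0,1]$ and in $\phi_{h+1}\in[0,1]$. Hence $F(z;b,b)$ is non-decreasing in $b$, as needed.

Next, (E1) and $m^t\le n^t$ give $\mathrm{KL}_x(\hat p^t)\le b^t(x)/40$ whenever $b^t(x)<1$. Using both sides of Lemma 2(i),
$$\mu^{t+1}\ge\tfrac35\max_\pi U^\pi_{\hat p^t}(\kappa^t,b^t)\ge\tfrac25G^t.$$
By (E2) and monotonicity, each block in $\mathcal B$ therefore satisfies
$$\sum_{t=t_0+1}^{t_1}F^t\ge\tfrac15(t_1-t_0)G^{t_1}-\ell.$$
The following deterministic lemma bounds the same sum from above.

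**Lemma 6.** For all $0\le t_0<t_1\le2T$,
$$\sum_{t=t_0+1}^{t_1}F^t\le3\alpha D\log\Big(1+\frac{Z_{t_0,t_1}}{\alpha D}\Big).$$

Since $5\ell\le\alpha D$, we obtain for all $(t_0,t_1)\in\mathcal B$
$$\frac{(t_1-t_0)\,G^{t_1}}{\alpha D}\le1+15\log\Big(1+\frac{Z_{t_0,t_1}}{\alpha D}\Big).\tag{9}$$

**Before freezing.** Apply (9) to the block $(0,T)$ with the crude bound $Z_{0,T}\le\sigma T$. With $y=T/(\alpha D)$, this gives
$$G^T\le\frac{1+15\log(1+\sigma y)}y.$$
The right-hand side decreases in $y$, and $y\ge y_0:=1200\Lambda/\eta$. As $\Lambda\ge1$,
$$\log(1+\sigma y_0)\le\log1201+\log\Lambda+\log(\sigma/\eta)\le7.1+2(\Lambda-1)\le7.1\Lambda.$$
Thus $G^T\le108\Lambda/y_0\le\eta/10$, which is (C2).

**After freezing.** Now (E3) bounds the argument of the logarithm in (9) by the progress already made. For $0\le j\le\log_2T$, put
$$L_j=\frac{2^j\,G^{T+2^j}}{\alpha D}.$$
On the block $(T+2^j,T+2^{j+1})$, the left-hand side of (9) equals $L_{j+1}/2$. By (E3), $Z_{t_0,t_1}/(\alpha D)\le2L_j+1$ on this block. Therefore
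$$L_{j+1}\le2+30\log(2+2L_j).\tag{10}$$
We have $L_0\le1$ and $2+30\log402<200$. By induction, $L_j\le200$ for all $j$. The case $j=\log_2T$ is (C3).

**Counting episodes.** Lemma 3 now gives the PAC property. Moreover,
$$\tau\le12T+5\cdot10^5\,\beta D/\eta^2,\qquad T\le2400\,\alpha D\Lambda/\eta,$$
which proves (6). Appendix B.3 derives (7) and (8) from it. ∎

Lemma 6 uses the logarithmic potential that underlies the exploration designs of Li et al. (2024) and Ridel and Cohen (2026). Bounding the possible increase of such a potential by Jensen's inequality is classical in optimal design (see Khachiyan, 1996). Freezing makes this argument work when the transitions are unknown: after time $T$, the terms of $Z_{t_0,t_1}$ lie in $[0,1]$ and have conditional mean at most $G^{t_0}$.

## 5 A Matching Lower Bound and a Comparison with Best Policy Identification

The union bound over cells contributes the term $\log X$ to $\beta$. The next theorem, proved in Appendix C, shows that every algorithm pays for it.

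**Theorem 7.** Let $\gamma=1$, $S\ge6$, $A\ge2$, $H\ge4\log_2S$ and $\delta\le1/4$. Consider general transitions ($X=SAH$) or stationary transitions ($X=SA$). Assume one of the following:

(a) $\varepsilon\le1/5$;

(b) $\varepsilon\le H/50$ and $S\ge160\log(2X)$.

For every algorithm that is $(\varepsilon,\delta)$-PAC for RFE over the class, there is an MDP in the class on which
$$\mathbb E[\tau]\ge c\,\frac{XH^2}{\varepsilon^2}\Big(S+\log\frac X\delta\Big),$$
where $c>0$ is a universal constant.

Under (a), Theorems 4 and 7 match up to a universal constant. Under (b), they match whenever $\varepsilon$ is also in the range given below.

| Transitions | Minimax rate | RF-Freeze achieves it for | Extra factor in earlier upper bounds |
|---|---|---|---|
| general | $\frac{SAH^3}{\varepsilon^2}\big(S+\log\frac{AH}\delta\big)$ | $\varepsilon\le H/\log(eH)$ | the $\log^2$ factor in (2) |
| stationary | $\frac{SAH^2}{\varepsilon^2}\big(S+\log\frac{A}\delta\big)$ | $\varepsilon\le H/\log^2(eH)$ | $\mathrm{polylog}(SAH/\varepsilon)$ |

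**Best policy identification.** In best policy identification (BPI), one reward function is given in advance. Kaufmann et al. (2021) asked how the complexities of BPI and RFE compare. For general transitions and $\gamma=1$, Domingues et al. (2021) prove a BPI lower bound of order $SAH^3\log(1/\delta)/\varepsilon^2$. Zamir et al. (2026) attain it when $\varepsilon\le1/(S\log^2(eSAH))$ and $\delta\ge e^{-SAH}$. Theorem 4 attains it when $\varepsilon\le H/\log(eH)$ and $\log(1/\delta)\ge S+\log(AH)$, which includes every $\delta<e^{-SAH}$.

So for small $\varepsilon$, and for parameters where both lower bounds apply, the ratio of the RFE complexity to the BPI complexity is of order
$$1+\frac{S+\log(AH)}{\log(1/\delta)}.$$

**Open questions.** Two large-$\varepsilon$ regimes are not settled here. When $\varepsilon$ is close to $H$, the first $2T$ episodes can dominate and cost an extra factor of up to $\log H$, or $\log^2H$ in the stationary case. When $\varepsilon>1/5$ and $S<160\log(2X)$, Theorem 7 does not apply, and we do not know whether the full term $\log X$ is needed.

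## 6 Conclusion

RF-Freeze solves reward-free exploration at the minimax rate, simultaneously in $S$, $A$, $H$, $\varepsilon$ and $\delta$, over the ranges given in Section 5. The rate has no multiplicative logarithm, but it does contain the logarithm of the number of cells, added to $S+\log(1/\delta)$. The numerical constants are large, and we have not tried to optimize them. It would be interesting to know whether a recursion like (10) also removes logarithmic factors under linear function approximation.

## Appendix A. High Probability Events

Let $\hat\rho_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence with law $\rho$ on $S$ points. Agrawal (2020) proves that
$$\mathbb E\exp\big(\lambda n\,\mathrm{KL}(\hat\rho_n,\rho)\big)\le(1-\lambda)^{-(S-1)}\qquad\text{for }0\le\lambda<1.\tag{11}$$
We turn this into a maximal inequality by a reverse martingale argument, as in Manole and Ramdas (2023).

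**Lemma 8.** For every integer $n_0\ge1$ and every $y>0$,
$$\mathbb P\big(\exists n\ge n_0:\ n_0\,\mathrm{KL}(\hat\rho_n,\rho)>2(S+y)\big)\le e^{-y}.$$

*Proof.* Fix $n_1\ge n_0$. By exchangeability, $\hat\rho_{n_1},\hat\rho_{n_1-1},\dots,\hat\rho_{n_0}$ is a martingale. The function $\exp(\frac{n_0}2\mathrm{KL}(\cdot,\rho))$ is convex, so it maps this sequence to a submartingale. By (11), the last term of the submartingale has mean at most $2^{S-1}\le e^S$. Apply Doob's inequality at level $e^{S+y}$ and let $n_1\to\infty$. ∎

**Lemma 9.** Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\bar\xi_t$ be the conditional mean of $\xi_t$ given the past. Each of the inequalities
$$\sum_t\xi_t\le2\sum_t\bar\xi_t+\ell,\qquad\sum_t\xi_t\ge\tfrac12\sum_t\bar\xi_t-\ell$$
fails with probability at most $e^{-\ell}$.

*Proof.* On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Hence $\exp\sum_t(\xi_t-2\bar\xi_t)$ and $\exp\sum_t(\bar\xi_t/2-\xi_t)$ have mean at most 1. Apply Markov's inequality. ∎

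**Lemma 10.** $\mathbb P(\mathcal F)\ge1-\delta$.

*Proof.* We may assume that the successive transitions out of each cell $x$ are read from an i.i.d. sequence with law $p(\cdot|x)$. We use one family of such sequences for the first $2T$ episodes and an independent family for the replay.

- For (E1), apply Lemma 8 with $y=\ell$ to each cell and each $n_0\le2TH$. Note that $2(S+\ell)=\alpha/40$.
- For (E2), apply Lemma 9 to $F^t$. It lies in $[0,1]$ by (3) and has conditional mean $\mu^t$.
- For (E3), let $t>t_0\ge T$. Then $\kappa^{t-1}=\kappa^{t_0}\ge b^{t_0}$. So $F(z^t;\kappa^{t-1},b^{t_0})$ lies in $[0,1]$ and has conditional mean at most $G^{t_0}$, and Lemma 9 applies.
- For the first part of (E4), apply Lemma 9 to $(N^t(x)\wedge k)/k$. For the second part, condition on the first $2T$ episodes and apply it to the same variables in the replay. Their means add up to $R\nu_k(x)/k$, and their sum is at most $\tilde n(x)/k$.

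This uses at most $2THX+(1+2\log_2T)+2HX\le6THX$ inequalities, each failing with probability at most $e^{-\ell}$. We have $T\le2400\alpha D\Lambda/\eta$, $\alpha\le160S\ell$, $D\le X\le SAH$ and $\Lambda\le H/\eta$. Therefore
$$\frac{12THX}\delta\le4.7\cdot10^6\,\ell\,\frac{S^3A^2H^4}{\eta^2\delta}\le\ell\Big(\frac{50SAH}{\eta\delta}\Big)^4=\ell e^{4\ell/5}\le e^\ell,$$
where the last step uses $\ell\ge15$. So (E1)–(E4) hold together with probability at least $1-\delta/2$.

For (E5), condition on the first $2T$ episodes. For each $x$ with $m^{2T}(x)>0$, apply Lemma 8 to its replay sequence with $n_0=\lceil R\,m^{2T}(x)/5\rceil$ and $y=\log(2X/\delta)$. The total failure probability is at most $\delta/2$. ∎

## Appendix B. Proof of Auxiliary Results for Theorem 4

### B.1 Proof of Lemma 5

Write $m=m^{2T}(x)>\alpha$ and take $k=\lceil m/\alpha\rceil\wedge H$. Then $k\le2m/\alpha$, so $k\ell\le m/40$.

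For $t\le2T$ we have $1/b^{t-1}(x)\le m/\alpha$ and $N^t(x)\le H$. Hence $m^t(x)-m^{t-1}(x)\le N^t(x)\wedge k$. Summing over $t$ and using the first part of (E4) gives $m\le2\nu_k(x)+m/40$, that is, $\nu_k(x)\ge39m/80$. The second part of (E4) then gives
$$\tilde n(x)\ge\frac{39Rm}{160}-\frac m{40}\ge\frac{Rm}5.\qquad∎$$

### B.2 Proof of Lemma 6

Let $w_h^t$ be the weights of $z^t$ under the truncation $\kappa^{t-1}$, and set
$$y^t(x)=\frac1{\omega(x)}\sum_{h=1}^Hw_h^t\,\mathbf 1\{x_h^t=x\}.$$
Then $F(z^t;\kappa^{t-1},b)=\sum_x\omega(x)y^t(x)b(x)$ for every $b$. We claim that
$$y^t(x)\le\min\Big(N^t(x),\frac1{b^{t-1}(x)}\Big)=m^t(x)-m^{t-1}(x).\tag{12}$$
Since $w_h^t\le\omega(x_h^t)$, we have $y^t(x)\le N^t(x)$. For general transitions this suffices, because $N^t(x)\le1$. For stationary transitions $\omega=1$, and (3) gives $y^t(x)b^{t-1}(x)\le F^t\le1$. This proves (12).

Fix $x$ and drop it from the notation. The bonus satisfies
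$$\frac\alpha{\alpha+m^t}\le b^t\le\frac{2\alpha}{\alpha+m^t}.\tag{13}$$
Let $u_t=y^t/(\alpha+m^{t-1})$. By (12) and (13), $u_t\le1/\alpha\le1/2$. Hence $u_t\le(1+u_t)\log(1+u_t)\le\frac32\log(1+u_t)$.

Let $Y^t=\sum_{i=t_0+1}^ty^i$. For $t>t_0$, (12) gives $m^{t-1}\ge m^{t_0}+Y^{t-1}$. It follows that
$$y^tb^{t-1}\le2\alpha u_t\le3\alpha\log(1+u_t)\le3\alpha\log\frac{\alpha+m^{t_0}+Y^t}{\alpha+m^{t_0}+Y^{t-1}}.$$
The sum over $t$ telescopes. Using (13) once more,
$$\sum_{t=t_0+1}^{t_1}y^t(x)\,b^{t-1}(x)\le3\alpha\log\Big(1+\frac{Y^{t_1}(x)\,b^{t_0}(x)}\alpha\Big).$$
Multiply by $\omega(x)$, sum over $x$, and apply Jensen's inequality with the probability weights $\omega(x)/D$. The lemma follows because $\sum_x\omega(x)Y^{t_1}(x)b^{t_0}(x)=Z_{t_0,t_1}$. ∎

### B.3 From (6) to (7) and (8)

Write $\lesssim$ for an inequality up to a universal constant. Let $\lambda=\log(1/\eta)$, so that $(1+\lambda)^2\le2/\eta$ and $\Lambda=1+\lambda+\log\sigma$. Inequality (6) reads
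$$\tau\lesssim\frac{D\beta}{\eta^2}+\frac{D(S+\ell)\Lambda}\eta.$$

For general transitions, $S+\ell\lesssim\beta+\lambda$ and $\log\sigma\le\beta$. Thus
$$(S+\ell)\Lambda\lesssim\beta\log\sigma+\beta(1+\lambda)^2\lesssim\beta(\log\sigma+1/\eta).$$
Together with $\beta\lesssim S+\log(AH/\delta)$, this gives (7).

For stationary transitions, $S+\ell\lesssim\beta(\log(eH)+\lambda)$ and $\Lambda\le\log(eH)+\lambda$. Thus $(S+\ell)\Lambda\lesssim\beta(\log^2(eH)+1/\eta)$. Together with $\beta\lesssim S+\log(A/\delta)$, this gives (8). ∎

## Appendix C. Proof of Theorem 7

The construction combines the waiting state and tree of Domingues et al. (2021) with the perturbed uniform transitions of Jin et al. (2020). The idea of decoding transitions from the returned policies is also due to Jin et al. We show that a PAC algorithm decodes all the unknown transitions exactly and simultaneously. One change of measure then yields the three terms $S$, $\log X$ and $\log(1/\delta)$.

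**The MDPs.** Let $n=\lfloor\log_2(S/4)\rfloor$ and $k=\lfloor(S-2)/4\rfloor$. Since $S\ge6$, we have $n\ge0$ and $k\ge S/10$. The states are:

- the initial state $s_1$ and an absorbing state $s_\circ$;
- the nodes of a complete binary tree with $2^n$ leaves;
- $2k$ absorbing states $(j,\pm)$, for $1\le j\le k$.

This makes $2^{n+1}+1+2k\le S$ states. Any remaining states are absorbing and unreachable.

Let $J=\lfloor H/4\rfloor$ for general transitions and $J=1$ for stationary transitions. In $s_1$ at step $h$, action 1 leads to $s_1$ if $h<J$ and to $s_\circ$ otherwise. Every other action leads to the root of the tree. In an inner node, action 1 leads to the left child and every other action leads to the right child. When $J=1$, these rules do not depend on $h$.

An *arm* is a reachable cell whose state is a leaf. There are $d=J2^nA$ arms, and $\max(2,X/64)\le d\le X$. Unreachable leaf cells get arbitrary fixed transitions.

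Set
$$H'=\lceil H/2\rceil,\qquad g=\frac{5\varepsilon}2,\qquad\Delta=\frac{8g}{H'}\le\frac{40\varepsilon}H\le\frac45.$$
The last inequality also holds in case (a), because $H>10$. An arm with *codeword* $v\in\{-1,1\}^k$ leads to $(j,\pm)$ with probability $(1\pm\Delta v_j)/(2k)$.

Each episode either pulls exactly one arm or ends in $s_\circ$. It is in an absorbing state by step $J+n+2\le H/2$, and hence during all of the last $H'$ steps.

**The codewords.** Let $\mathcal C\subset\{-1,1\}^k$ be a maximal set whose distinct elements satisfy $\langle u,v\rangle\le k/2$. By maximality, the sets $\{v:\langle u,v\rangle>k/2\}$, for $u\in\mathcal C$, cover the cube. By Hoeffding's inequality, each contains at most a fraction $e^{-k/8}$ of it. So $|\mathcal C|\ge e^{k/8}\ge e^{S/80}$.

We give each arm $x$ a codebook $\mathcal C_x\subseteq\mathcal C$ of size $M$, and we fix a number $g_0$.

- In case (a), let $\mathcal C_x=\mathcal C$ for all $x$, and let $g_0=2g\le1$.
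- In case (b), take disjoint codebooks of size $M=\lfloor|\mathcal C|/d\rfloor\ge\lfloor2e^{S/160}\rfloor$, and let $g_0=0$.

In both cases $M\ge\max(2,e^{S/160})$. An instance is a choice of codewords $\psi\in\prod_x\mathcal C_x$.

**Decoding.** For an arm $x$ and $u\in\mathcal C_x$, define a reward function $r^{x,u}$ as follows. Pulling $x$ pays $g_0$. In each of the last $H'$ steps, the state $(j,\pm)$ pays $(1\pm u_j)/2$, and $s_\circ$ pays
$$\frac12+\frac{3g+g_0}{H'}\le\frac12+\frac{5\Delta}8\le1.$$
All other rewards are zero.

Ending in $s_\circ$ has return $V_\circ=H'/2+3g+g_0$. Pulling an arm $x'$ has expected return
$$\frac{H'}2+4g\,\frac{\langle u,\psi_{x'}\rangle}k+g_0\mathbf 1\{x'=x\}.$$
There are three possibilities.

- If $x'=x$ and $\psi_x=u$, this equals $V_\circ+g$.
- If $\psi_{x'}\ne u$, it is at most $V_\circ-g$.
- If $x'\ne x$ and $\psi_{x'}=u$, we are in case (a), and it equals $V_\circ-g$.

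Since $\varepsilon/g=2/5$, an $\varepsilon$-optimal policy for $r^{x,u}$ pulls $x$ with probability at least $3/5$ if $\psi_x=u$, and at most $2/5$ otherwise. The probability that a given policy pulls $x$ does not depend on $\psi$. So the output of a PAC algorithm determines an estimator $\hat\psi$ with
$$\mathbb P_\psi(\hat\psi=\psi)\ge1-\delta\qquad\text{for every }\psi.$$

**Change of measure.** We may assume $\mathbb E_\psi[\tau]<\infty$ for all $\psi$. The KL divergence between the transition laws of any two codewords is at most $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$, since $\Delta\le4/5$.

Let $N_x$ be the number of pulls of $x$ up to time $\tau$. We use the following standard inequality (Garivier et al., 2019; Domingues et al., 2021). If two MDPs differ only in the cell $x$, then $\mathbb E[N_x]$ under the first, times the KL divergence between their laws at $x$, is at least the binary divergence $\mathrm{kl}$ between the probabilities they assign to any event determined at time $\tau$.

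Let $\psi'$ differ from $\psi$ at $x$ only. Since $\mathrm{kl}(a,a')\ge a\log(1/a')-\log2$ and $\delta\le1/4$,
$$3\Delta^2\,\mathbb E_\psi[N_x]\ge\frac34\log\frac1{\mathbb P_{\psi'}(\hat\psi=\psi)}-\log2.\tag{14}$$

Average (14) uniformly over all such triples $(\psi,x,\psi')$. Since $\sum_xN_x\le\tau$, the left-hand side averages to at most $(3\Delta^2/d)\max_\psi\mathbb E_\psi[\tau]$. For fixed $\psi'$, the events $\{\hat\psi=\psi\}$ over its $d(M-1)$ neighbours $\psi$ are disjoint, and their total probability under $\psi'$ is at most $\delta$. Hence $\mathbb P_{\psi'}(\hat\psi=\psi)$ averages to at most $\delta/(d(M-1))$.

Let $\Gamma=\log(d(M-1)/\delta)$, which is at least $\log8$. Jensen's inequality gives
$$\frac{3\Delta^2}d\max_\psi\mathbb E_\psi[\tau]\ge\frac34\Gamma-\log2\ge\frac5{12}\Gamma.$$
From $d\ge X/64$ and $M-1\ge e^{S/160}/2$, we get
$$\frac S{160}+\log\frac X\delta\le\Gamma+\log128\le\frac{10}3\Gamma.$$
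Combining the last two displays with $\Delta\le40\varepsilon/H$ and $d\ge X/64$ proves the theorem. ∎
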